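# Berry–Esseen bounds, and when they are optimal, in semiparametric repeated measures problems

Claude

*Autonomous unpublished manuscript*

**Summary.** Lin and Carroll (2006) obtained asymptotically normal, efficient estimators of a parameter when a nonparametric function is evaluated repeatedly within a cluster. We study how fast their normal limit can be approached. Let the function and the least favourable direction have Hölder smoothness $s>d/4$ in $d$ dimensions. Assume an infinitely differentiable criterion function whose derivatives have all moments, a quadratic identification condition and bounded design densities. We construct an estimator whose Kolmogorov distance from the limit, with or without Studentization, is at most of order $n^{-1/2}+n^{-(4s-d)/(4s+2d)}$. In regular likelihood problems that satisfy two explicit non-degeneracy conditions, no estimator approaches the efficient normal law faster, uniformly over a neighbourhood. In those problems the parametric rate $n^{-1/2}$ is therefore attainable exactly when $s\ge d$. They include conditional logistic regression for matched pairs with a smooth design. In an example with $d=1$ and $s=2$, the profile kernel estimator has error at least of order $n^{-3/10}$ throughout the bandwidth range of Lin and Carroll, whereas the new estimator has error $O(n^{-1/2})$.

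*Keywords*: Berry–Esseen bound; Clustered data; Matched case–control study; Minimax lower bound; Semiparametric efficiency; $U$-statistic

## 1. Introduction

This paper concerns the accuracy of the normal approximation in semiparametric models where one unknown function enters each cluster several times. We give an estimator with an explicit error bound, and we give conditions under which no estimator has an error of smaller order. Three examples from Lin and Carroll (2006) show the scope of the problem.

### 1.1. Example 1

In a 1–1 matched case–control study, the conditional probability that the first member of a pair is the case is
$$H\{(X_1-X_2)^T\mathcal B+\theta(Z_1)-\theta(Z_2)\},\tag{1}$$
where $H$ is the logistic function. The function $\theta$ is identified only up to a constant.

### 1.2. Example 2

In the Gaussian partially linear model for repeated measures,
$$Y_j=X_j^Tb+\theta(Z_j)+\varepsilon_j\qquad(j=1,\dots,m),\tag{2}$$
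the errors in a cluster have an unknown covariance matrix $\Sigma$, and $\mathcal B=(\Sigma,b)$.

### 1.3. Example 3

If the $X_j$ in model (2) are observed with additive error of known covariance, the Gaussian log-likelihood can be corrected for the error. The corrected criterion is not a likelihood.

In each case we observe $n$ independent copies $O_i$ of a cluster $O=(\tilde Y,\tilde X,\tilde Z)$, and we have a criterion function $\mathcal L\{\tilde Y,\tilde X,\theta(Z_1),\dots,\theta(Z_m),\mathcal B\}$. Let $\beta$ be a component of $\mathcal B$. For scalar $Z_j$ and twice-differentiable $\theta$, the main theorem of Lin and Carroll (2006, result 3) states that the profile kernel estimator satisfies
$$n^{1/2}(\hat\beta-\beta_0)/\sigma\to\text{normal}(0,1),\tag{3}$$
where $\sigma^2$ is the semiparametric variance bound if $\mathcal L$ is a log-likelihood. The theorem gives no rate. For $Z_j\in[0,1]^d$ and smoothness $s>d/4$, we show under the conditions of Section 2 that the limit in (3) can be reached at the rate
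$$r_n=n^{-1/2}+\rho_n,\qquad \rho_n=n^{-(4s-d)/(4s+2d)}.\tag{4}$$
We also show that this rate is minimax in regular, non-degenerate likelihood problems.

Berry–Esseen bounds and related expansions are known for particular semiparametric estimators. See Linton (1995) and Härdle *et al.* (2000, chapter 5) for the partially linear model, and Robinson (1995) and Nishiyama and Robinson (2000) for averaged derivatives. The last two papers treat a $U$-statistic of order two. They already contain the observation that a degenerate term affects the distribution through its variance, and not through its standard deviation.

General bounds for nonlinear statistics, such as those of Chen and Shao (2007), involve the size of the remainder in the linear expansion. The benchmark remainder rate of Newey and Robins (2018) is $n^{-(4s-d)/(8s+2d)}$ when both nuisance functions have smoothness $s$. This is slower than $r_n$ for every $s>d/4$, and it equals $n^{-7/18}$ when $d=1$ and $s=2$. Second-order optimality has been studied for mean-squared error in special models (Hall and Marron, 1990; Golubev and Härdle, 2000; Dalalyan *et al.*, 2006). That problem has different rates, since bias enters mean-squared error quadratically but enters a distribution function linearly. We know of no earlier lower bound that shows, for all estimators, how smoothness limits the rate in (3).

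Our estimator belongs to an existing family. Bias correction by $U$-statistics is due to Robins *et al.* (2008), and was combined with an empirical inverse matrix by Mukherjee *et al.* (2017). Recent versions for nonlinear problems include Bonhomme *et al.* (2026), Chang and Kuchibhotla (2026) and Zhang *et al.* (2026). The role of $d/4$ is familiar from this literature. What we add is the distributional rate (4) for a general criterion function, the matching lower bound and the resulting threshold $s=d$.

Section 2 gives the conditions, and Section 3 the method and the results. Section 4 returns to the examples and examines the profile kernel estimator. The results of Section 3 are proved in Appendix A.

## 2. Notation and conditions

Let $\mathcal B\in\mathbb R^p$, with first component $\beta$; any linear combination can be treated by reparameterizing. Write $v=(\mathcal B,\theta)$ and $\langle v,v'\rangle=\mathcal B^T\mathcal B'+\int\theta\theta'$. Let $\|v\|_q$ be the $L_q$-norm of $v$, regarded as a function on $\{1,\dots,p\}\cup[0,1]^d$. Let $e$ be the element with $\langle e,v\rangle=\beta$. The Hölder space $C^s$ consists of the functions whose derivatives of order $k=\lceil s\rceil-1$ are Hölder continuous with exponent $s-k$.

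Write $\ell(v)$ for the criterion function of one cluster, and $\ell'(v)[u]$ and $\ell''(v)[u,u']$ for its directional derivatives. The partial derivatives of $\mathcal L$ in the arguments $\eta_j=\theta(Z_j)$ are $\mathcal L_j$ and $\mathcal L_{jk}$. An omitted parameter is the true value $v_0$. If $\mathcal L$ is unchanged when a common constant is added to all the $\eta_j$, as in example 1, we put $\kappa=1$ and impose $\int\theta=0$. Otherwise we put $\kappa=0$.

*Condition 1.* The parameter set $\mathcal P$ is a known, bounded, convex and open subset of $\mathbb R^p\times C^s$, or of its subspace $\int\theta=0$ if $\kappa=1$. Here $s>d/4$. For some $\delta_0>0$, $\mathcal L$ is infinitely differentiable in $(\eta,\mathcal B)$ on a convex open set $\mathcal U$ containing the $\delta_0$-neighbourhood of every point $\{\theta(z_1),\dots,\theta(z_m),\mathcal B\}$ with $v\in\mathcal P$. For each $r$, its derivatives of orders $1,\dots,r$ are bounded on $\mathcal U$ by some $M_r(\tilde Y,\tilde X)\ge1$, and $E(M_r^q\mid\tilde Z)$ is bounded for each $q$.

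*Condition 2.* The densities $f_j$ of $Z_j$ and $f_{jk}$ of $(Z_j,Z_k)$, $j\ne k$, exist and are bounded.

*Condition 3.* We have $v_0\in\mathcal P$ and, for some $c>0$, $E\{\ell(v_0)-\ell(v)\}\ge c\|v-v_0\|_2^2$ for all $v\in\mathcal P$.

Let $u_\theta$ denote the function component of $u$. Define a bounded operator $\mathcal H$ on $\mathbb R^p\times L_2$ by
$$\langle\mathcal Hu,u'\rangle=-E\,\ell''[u,u']+\kappa\textstyle\int u_\theta\int u'_\theta .$$
Since $\mathcal P$ is open and smooth functions are dense in $L_2$, condition 3 implies that $E\,\ell'[u]=0$ and $\langle\mathcal Hu,u\rangle\ge c\|u\|_2^2$ for all $u$, possibly with a new $c>0$. Put
$$u_0=\mathcal H^{-1}e,\qquad\psi=\ell'[u_0],\qquad\sigma^2=E(\psi^2).\tag{5}$$
In the notation of Lin and Carroll, the Euclidean part of $u_0$ is the first column of $-\mathcal F^{-1}$, and the function part is the inner product of that column with $\theta_{\mathcal B}$. Thus $\psi$ is their influence function and $\sigma^2$ is the variance in (3). If $\kappa=1$, pairing $\mathcal Hu_0=e$ with a constant function shows that the function part of $u_0$ has integral 0.

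*Condition 4.* The function part of $u_0$ has bounded $C^s$-norm, and $\sigma$ is bounded away from 0.

The lower bounds need one more condition.

*Condition 5.* For each $(\eta,\mathcal B)\in\mathcal U$, $\exp(\mathcal L)$ is a conditional density for $\tilde Y$. With the law of $(\tilde X,\tilde Z)$ held fixed, this defines laws $P_v$ with densities $p_v$. Conditions 1–4 hold with common constants under every $P_v$, $v\in\mathcal P$. Also, $E_v\{(p_{v'}/p_v)^4\mid\tilde Z\}$ is bounded for $v,v'\in\mathcal P$ with $\|v-v'\|_\infty\le\delta_0$.

Under condition 5, $\mathcal H=\mathcal H_v$ is the information operator plus the $\kappa$-term, and $\sigma^2(v)=\langle e,\mathcal H_v^{-1}e\rangle$ is the semiparametric variance bound.

## 3. Methods and results

### 3.1. Estimation: a polynomial Newton method

Divide $[0,1]^d$ into $K=h^{-d}$ cubes of side $h$, where $1/h=\lceil n^{3/(4s+2d)}\rceil$. Then
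$$K/n\asymp n^{1/2}h^{2s}\asymp\rho_n,\qquad h^s\asymp(\rho_nn^{-1/2})^{1/2}\le r_n.\tag{6}$$
Let $\mathcal S_K$ consist of the $v$ for which $\theta$ is a polynomial of degree less than $s$ on each cube, and let $\Pi$ be the orthogonal projection onto $\mathcal S_K$. Define $g(O;v)\in\mathcal S_K$ by
$$\langle g(O;v),u\rangle=\ell'(v)[u]-\kappa\textstyle\int\theta\int u_\theta\qquad(u\in\mathcal S_K).$$
To obtain a standard error at the same time, let $x=(v,u,\tau)\in\mathcal S_K\times\mathcal S_K\times\mathbb R$ and
$$G(O;x)=\big(g(O;v),\ \ g'(O;v)u+e,\ \ \{\ell'(v)[u]\}^2-\tau^2\big).$$
We write $QG(x)=\int G(o;x)\,dQ(o)$, and $P$ for the true law of $O$.

Split the clusters into two halves of size $N=\lfloor n/2\rfloor$, and let $\hat P$ be the empirical measure of the first half. Fix a large integer $J$.

(a) Maximize $\hat P\ell(v)$ over a maximal subset of $\mathcal P$ that is $n^{-1/8}$-separated in $\|\cdot\|_\infty$. Let $\tilde v$ be the projection of the maximizer onto $\mathcal S_K$. Put
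$$\tilde u=-\{\hat Pg'(\tilde v)\}^{-1}e,\qquad \tilde\tau=\big(\hat P\{\ell'(\tilde v)[\tilde u]\}^2\big)^{1/2},$$
and let $\tilde x=(\tilde v,\tilde u,\tilde\tau)$ and $A=-\{\hat PG'(\tilde x)\}^{-1}$.

(b) Let $G_J$ be the Taylor polynomial of $G$ of degree $J$ about $\tilde x$. For a signed measure $Q$, define
$$x_0(Q)=\tilde x,\qquad x_{l+1}(Q)=x_l(Q)+A\,QG_J\{x_l(Q)\}.\tag{7}$$

(c) The iterate $x_J(Q)$ is a polynomial in $Q$, i.e. a finite sum of integrals with respect to product measures $Q^{\otimes r}$. Replace each integral by the average of its integrand over all ordered $r$-tuples of distinct clusters in the second half.

(d) Interchange the halves and average the two answers. Let $\hat\beta$ and $\hat\sigma$ be the $\beta$- and $\tau$-components of the average.

If a step is undefined, take $\hat\beta=0$ and $\hat\sigma=1$. The method does not use the design distribution. The number of iterations is fixed, so no assumption about convergence of an algorithm is needed.

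### 3.2. Accuracy of the normal approximation

#### 3.2.1. Result 1: Berry–Esseen bound

*Assume conditions 1–4. There is a $J_0$, depending only on $s$ and $d$, such that for each fixed $J\ge J_0$*
$$\sup_y\big|\mathrm{pr}\{n^{1/2}(\hat\beta-\beta_0)\le y\sigma\}-\Phi(y)\big|\le Cr_n.\tag{8}$$
*The constant $C$ depends only on $J,s,d,m,p,\mathcal P$ and the constants in the conditions. In particular, the error is $O(n^{-1/2})$ if $s\ge d$.*

#### 3.2.2. Result 2: Studentized statistic

*Under the assumptions of result 1, for each fixed $t_0$ and with $C$ depending also on $t_0$,*
$$\sup_{|t|\le t_0}\sup_y\big|\mathrm{pr}\{n^{1/2}(\hat\beta-\beta_0)+t\le y\hat\sigma\}-\Phi(y-t/\sigma)\big|\le Cr_n.\tag{9}$$

Both results are proved in Appendix A.5. Taking $t=0$ in (9) bounds the coverage error of Wald confidence limits. Other values of $t$ give the local power of the Wald test to the same accuracy.

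### 3.3. Optimality of the rate

Under condition 5, for a non-empty open set $\mathcal P_0\subset\mathcal P$, define
$$D_n(\mathcal P_0)=\inf_T\sup_{v\in\mathcal P_0}\sup_y\big|\mathrm{pr}_v\{n^{1/2}(T-\beta)\le y\sigma(v)\}-\Phi(y)\big|.$$
The infimum is over all estimators, including those that use $\mathcal P_0$ and the design distribution. Two quantities govern $D_n$:
$$w(z)=\sum_{j=1}^mf_j(z)\,E\{(\mathcal L_{jj}+\mathcal L_j^2)\psi\mid Z_j=z\},\qquad\Gamma=3E(\psi\,\ell''[u_0,u_0])+2E(\psi^3).\tag{10}$$
The function $w$ measures how a rapid oscillation in $\theta$ moves the mean of the efficient score. The number $\Gamma$ is, apart from sign, the analogue of the leading third cumulant of a parametric maximum likelihood estimator.

#### 3.3.1. Result 3: lower bounds

*Assume condition 5. Let $v_0\in\mathcal P_0$, put $\sigma_0=\sigma(v_0)$ and evaluate $w$ and $\Gamma$ at $v_0$. There is a $c>0$ such that the following statements hold for all large $n$.*

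(a) *If $\int|w|>0$, then $D_n(\mathcal P_0)\ge c\rho_n$.*

(b) *If $\Gamma\ne0$, then $D_n(\mathcal P_0)\ge cn^{-1/2}$.*

(c) *If $\int|w|>0$ and $s<d$, then for at least one choice of sign no statistic $U$ satisfies both*
$$\mathrm{pr}_{v_0}(U>y)\le1-\Phi(y)+c\rho_n,\qquad\mathrm{pr}_v(U>y)\ge1-\Phi\{y-\sigma_0/\sigma(v)\}-c\rho_n$$
*for all $y$ and all $v\in\mathcal P_0$ with $\beta=\beta_0\pm\sigma_0n^{-1/2}$.*

The proof is in Appendix A.6. Results 1 and 3 together give the exact rate.

#### 3.3.2. Result 4: minimax rate

*Assume condition 5. If $\mathcal P_0$ contains a point at which $\int|w|>0$ and a point at which $\Gamma\ne0$, then*
$$D_n(\mathcal P_0)\asymp\begin{cases}n^{-(4s-d)/(4s+2d)},&d/4<s\le d,\\ n^{-1/2},&s\ge d.\end{cases}\tag{11}$$
*The first line needs only the assumption on $w$, and the second only the assumption on $\Gamma$.*

*Remark 1.* The set $\mathcal P_0$ may be an arbitrarily small fixed ball. For scalar $Z_j$, under the assumptions of result 4, Lipschitz smoothness is enough for the parametric rate, and no smaller Hölder exponent above $1/4$ is.

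*Remark 2.* Part (b) of result 3 is a version of the classical skewness effect; see Pfanzagl (1985). Parts (a) and (c) are caused by the nonparametric component. Part (c) shows that a different standard error or a resampling calibration cannot remove the effect, because a one-sided test must lose order $\rho_n$ in size or in power at some level. By result 2, the Wald test loses no more than this order.

## 4. Examples

Call the design *smooth* if $\tilde X$ is bounded and $(\tilde X,\tilde Z)$ has a density $f$ with respect to $\mu\times\text{Lebesgue}$, for a probability measure $\mu$, such that $f$ is bounded away from 0 and the $C^s$-norm of $f(\tilde x,\cdot)$ is bounded in $\tilde x$. Condition 2 then holds.

In examples 1 and 2 with a smooth design, condition 4 follows from conditions 1–3. Indeed, by Appendix A.2 the function part of $u_0$ is $-(\mathcal Ru_0)_\theta/\Omega$, where $\Omega$ is bounded away from 0 and $u_0$ is bounded. Both $\Omega(z)$ and $(\mathcal Ru_0)_\theta(z)$ are integrals of products of $f$, smooth functions of $\theta_0(z)$ and bounded factors that are free of $z$. They are therefore bounded in $C^s$. Also $\sigma^2=\langle e,\mathcal H^{-1}e\rangle\ge1/\|\mathcal H\|$.

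### 4.1. Matched case–control studies

Take model (1) with a smooth design, and suppose that $E_\mu\{(X_1-X_2)(X_1-X_2)^T\}$ is non-singular. We show that (11) holds on *every* non-empty open $\mathcal P_0$.

Let $\lambda(v)$ be the linear index in (1), and let $\pi=H\{\lambda(v)\}$. The Kullback–Leibler divergence is at least a multiple of $E\{\lambda(v-v_0)^2\}$, and hence of $\|v-v_0\|_2^2$. All derivatives and likelihood ratios are bounded, so condition 5 holds. Writing $u=\mathcal H_v^{-1}e$, we find that
$$\textstyle\int w=2E\{\pi(1-\pi)(1-2\pi)\lambda(u)\},\qquad\Gamma=2E\{\pi(1-\pi)(1-2\pi)\lambda(u)^3\}.$$

Evaluate these at the parameter $tv$. Both are real analytic in $t\in\mathbb R$, because $\mathcal H_{tv}$ is analytic in $t$ and is invertible on $\mathbb R^p\times L_\infty$ for every $t$ by Appendix A.2. As $t\to0$, $1-2\pi=-t\lambda(v)/2+O(t^3)$. Hence, with $u_*=\mathcal H_0^{-1}e$,
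$$\textstyle\int w=-t\beta+O(t^3),\qquad\Gamma=-\tfrac14t\,E\{\lambda(v)\lambda(u_*)^3\}+O(t^2).$$
Both leading coefficients are non-zero linear functionals of $v$; for the second, take $v=u_*$. For $v$ outside two hyperplanes, the two analytic functions therefore have isolated zeros, and both are non-zero at values of $t$ arbitrarily near 1. Thus $\int w\neq0$ and $\Gamma\ne0$ on a dense set, and result 4 applies.

### 4.2. Gaussian and measurement error models

Take model (2) with a smooth design. Suppose that $\mathrm{cov}_\mu(X_1)$ is non-singular and that the eigenvalues of $\Sigma$ are bounded away from 0 on $\mathcal P$. The Gaussian formulae for the Kullback–Leibler divergence and the likelihood ratio give condition 5 when $\delta_0$ is small.

For $\beta=\Sigma_{11}$ we have $\psi=\varepsilon_1^2-\beta$ and $\ell''[u_0,u_0]=2\beta^2-4\beta\varepsilon_1^2$. It follows that $w=2f_1$ and $\Gamma=-8\beta^3$, so (11) holds on every non-empty open set. For a regression coefficient, symmetry gives $w=0$ and $\Gamma=0$. Results 1 and 2 then apply, but result 3 gives no information.

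In example 3, suppose in addition that the measurement errors have mean 0, have all moments and are independent of the other variables. Averaging the corrected criterion over these errors returns the Gaussian log-likelihood. Hence condition 3 and $u_0$ are unchanged, and $\sigma$ can only increase. Results 1 and 2 again apply.

### 4.3. The profile kernel estimator

Take model (2) with $m=d=1$, no $X$, uniform $Z$, $\theta_0=0$ and $\beta_0=\mathrm{var}(\varepsilon)=1$. The profile kernel and backfitting estimators of $\beta$ both equal $\hat\beta_p=n^{-1}|Y-SY|^2$, where $S$ is the local linear smoother matrix. Use the Epanechnikov kernel with half-width $h_n\propto n^{-\gamma}$, $1/5\le\gamma\le1/3$, which is the range allowed by Lin and Carroll. Then
$$n\hat\beta_p=|\varepsilon|^2-\varepsilon^TV\varepsilon,\qquad V=S+S^T-S^TS.$$

By Bernstein's inequality the local design matrices converge uniformly, outside an event of probability $O(1/n)$. Each row and column of $S$ then has $O(nh_n)$ non-zero entries, each of size $O\{1/(nh_n)\}$, and the interior rows are asymptotically the kernel weights. Consequently $h_n\,\mathrm{tr}(V)\to2(3/4)-3/5=9/10$ and $\mathrm{tr}(V^2)=O(1/h_n)$.

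The fourth central moment of a Gaussian quadratic form is $O[\{\mathrm{tr}(V^2)\}^2]$. Thus $\varepsilon^TV\varepsilon\ge1/(2h_n)$ with probability $1-O(h_n^2)$. The classical Berry–Esseen theorem, applied to $|\varepsilon|^2$, now gives
$$\mathrm{pr}(\hat\beta_p\le\beta_0)-\tfrac12\ \ge\ c\,n^{-1/2}h_n^{-1}-O(h_n^2+n^{-1/2})\ \ge\ c'n^{-3/10}$$
for large $n$. In the same model, result 1 with $s=2$ gives an error of $O(n^{-1/2})$.

## 5. Discussion

Under the assumptions of result 4, any smoothness above $d/4$ allows efficient estimation, but the efficient normal approximation has parametric accuracy only from smoothness $d$ onwards. Between these values, its accuracy is set by the balance of a standardized bias $n^{1/2}K^{-2s/d}$ against a variance inflation $K/n$.

There are some limitations. We ask for less smoothness of $\theta$ than Lin and Carroll did, but for more derivatives and moments of $\mathcal L$ than a first-order theory needs, and for the global identification condition 3. The estimator uses $s$ and was designed for the proof, with no regard to computational cost. We have not determined the optimal rate when the relevant quantity in (10) vanishes throughout $\mathcal P_0$.

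## Appendix A: Technical arguments

We write $a\lesssim b$ for $a\le Cb$, where $C$ does not depend on $n$, and we put $\rho=K/n$. We may take $n$ to be large. We may also take it to be even, since discarding one cluster changes the scale by a factor $1+O(1/n)$.

### A.1. A key technical lemma

Let $F(O)\ge1$ have finite moments of all orders, and put $F_S=\prod_{i\in S}F(O_i)$. Let $E_S$ denote integration over the $O_i$ with $i\in S$. Call a function of $(O_i)_{i\in I}$ *degenerate* if it has mean 0 in each argument.

**Lemma 1.** *Fix $D$ and $\delta>0$, and let $1\le K\le n^{1-\delta}$. Let $W=n^{-1/2}\sum_i\zeta(O_i)$, where $E\zeta=0$, $E\zeta^2=1$ and $|\zeta|\lesssim F$. Let*
$$\Delta=\sum_{I\subset\{1,\dots,n\},\ 2\le|I|\le D}n^{1/2-|I|}k_I,$$
*where the $k_I$ are degenerate and, for each $q\ge0$ and uniformly in $S\subset I$,*
$$E_{I\setminus S}\big(|k_I|F_{I\setminus S}^q\big)\lesssim K^{(|S|-1)_+}F_S.\tag{12}$$
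*Then $\sup_y|\mathrm{pr}(W+\Delta\le y)-\Phi(y)|\lesssim n^{-1/2}+K/n$.*

*Proof.* We use the device of setting aside a block of observations whose size depends on the frequency; see Callaert and Janssen (1978) and van Zwet (1984). For $1\le L\le n$, let $\Delta_1$ consist of the terms of $\Delta$ for which $I$ meets $\{1,\dots,L\}$. We first show that
$$E(\Delta_1^4)\lesssim(\rho L/n)^2.\tag{13}$$

By Minkowski's inequality it is enough to treat sets of one size $j\ge2$. The expectation of $k_{I_1}\cdots k_{I_4}$ vanishes unless every index occurs at least twice. In that case there are $V\le2j$ distinct indices, and the intersection graph of the four sets has $\nu\le2$ components. Order the sets so that each, except the first in its component, meets an earlier one. The sets $S_a=I_a\cap\bigcup_{b<a}I_b$ have total size $4j-V$, and $4-\nu$ of them are non-empty. Integrating over $I_a\setminus S_a$ for $a=4,3,2,1$ and using (12), we bound the expectation by $CK^{4j-V-4+\nu}$.

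If $b$ of the distinct indices are at most $L$, there are $O\{n^V(L/n)^b\}$ such quadruples. They contribute at most
$$C\rho^{4j-V-2}K^{\nu-2}(L/n)^b.$$
For $b\ge2$ this satisfies (13). For $b=1$, one index lies in all four sets, so $\nu=1$ and $V\le2j-1$. The contribution is then at most $C\rho^3K^{-1}L/n=C\rho^2L/n^2$. This proves (13). Taking $L=n$ also gives $E(\Delta^4)\lesssim\rho^2$.

Let $\gamma=E\exp(it\zeta/n^{1/2})$. For a small $c_0$ and $|t|\le c_0n^{1/2}$, we have $|\gamma|^2\le1-t^2/(2n)$. By degeneracy,
$$E(k_Ie^{itW})=\gamma^{n-|I|}E\Big[k_I\prod_{a\in I}\{e^{it\zeta(O_a)/n^{1/2}}-1\}\Big].$$
Using (12) with $S=\emptyset$ and summing over $I$, we obtain
$$|tE(\Delta e^{itW})|\lesssim n^{-1/2}|t|^3e^{-t^2/8}.\tag{14}$$

Next let $R(y)=e^{ity}-1-ity$. Expand $R(\Delta)$ to second order in $\Delta_1$ about $\Delta-\Delta_1$, and call the quadratic polynomial $R_2$. The error is at most $|t\Delta_1|^3$. Since $|R(y)|\le t^2y^2$, $|R'(y)|\le t^2|y|$ and $|R''|\le t^2$, the fourth-moment bounds give $(E|R_2|^2)^{1/2}\lesssim t^2\rho$.

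Given $O_{L+1},\dots,O_n$, the variable $R_2$ is a sum of functions of at most $2D$ of $O_1,\dots,O_L$. It is therefore orthogonal to the Hoeffding components of $\exp\{itn^{-1/2}\sum_{a\le L}\zeta(O_a)\}$ of order greater than $2D$. The other components have total squared norm
$$\mathrm{pr}\{\text{binomial}(L,1-|\gamma|^2)\le2D\}\le4^D\{1-(1-|\gamma|^2)/2\}^L\le4^De^{-Lt^2/(4n)}.$$
The Cauchy–Schwarz inequality and (13) yield
$$|E\{R(\Delta)e^{itW}\}|\lesssim t^2\rho\,e^{-Lt^2/(8n)}+(\rho Lt^2/n)^{3/2}.$$
Choose $L=\min\{n,\lceil32n\log(2+|t|)/t^2\rceil\}$. The right-hand side is then at most a multiple of
$$\rho t^2(2+|t|)^{-4}+\rho^{3/2}\min\{|t|^3,(\log n)^{3/2}\}.\tag{15}$$

Finally, $|Ee^{itW}-e^{-t^2/2}|\lesssim n^{-1/2}|t|^3e^{-t^2/4}$ on the same range of $t$. Add this bound to (14) and (15), divide by $|t|$ and integrate. Esseen's smoothing inequality gives an error of order $n^{-1/2}+\rho+\rho^{3/2}(\log n)^{5/2}$. The last term is $O(\rho)$ because $\rho\le n^{-\delta}$. ∎

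### A.2. The population equation

On each cube, rescale one fixed polynomial basis that is orthonormal for the uniform distribution. Use unit vectors for the Euclidean components. A point $x$ then has coordinates $x_\lambda$. Put $\nu_\lambda=1$ for a Euclidean coordinate and $\nu_\lambda=1/K$ otherwise. We use the norms $\|x\|_\infty=\max|x_\lambda|$ and $\|x\|_q^q=\sum\nu_\lambda|x_\lambda|^q$, $q=1,2$, and the corresponding operator norms. They are equivalent to the norms of Section 2, uniformly in $K$. They differ from one another by factors of at most $CK$.

Let $\mathcal N(O)$ index the Euclidean coordinates and the coordinates of the cubes that contain some $Z_j$. Its size is bounded. Put $\iota_\lambda=\nu_\lambda^{-1}1\{\lambda\in\mathcal N(O)\}$ and $F=M_{J+4}^2$. Conditions 1 and 2 give $\max_\lambda P(F^q\iota_\lambda)\lesssim1$ for each $q$.

The $\kappa$-terms add to $G$ a non-random linear map that is bounded in all three norms. Apart from that map, for $0\le r\le J+1$, bounded $x$ and $v$ near $v_0$,
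$$\big|G^{(r)}(O;x)[y_1,\dots,y_r]_\lambda\big|\lesssim F\iota_\lambda\prod_{a=1}^r\sum_{\mu\in\mathcal N(O)}|y_{a,\mu}|.\tag{16}$$
If $Q$ is a positive measure with $\max_\lambda Q(F\iota_\lambda)\lesssim1$, it follows for $r\ge1$ that
$$\|QG^{(r)}(x)[y_1,\dots,y_r]\|_q\lesssim\|y_1\|_q\prod_{a>1}\|y_a\|_\infty\qquad(q=1,2,\infty).\tag{17}$$
The case $q=\infty$ is immediate. The case $q=1$ follows by summing over $\lambda$ first, and $q=2$ follows by interpolation. The same bounds hold for the majorant in (16), and the $\|\cdot\|_1$-norm of that majorant at a single $O$ is at most $CF\prod_a\|y_a\|_\infty$.

**Lemma 2.** *The equation $PG(x)=0$ has a root $x_K=(v_K,u_K,\sigma_K)$ such that*
$$\|v_K-v_0\|_\infty+\|u_K-u_0\|_\infty+|\sigma_K-\sigma|\lesssim h^s,\qquad|\beta_K-\beta_0|\lesssim h^{2s},$$
*where $\beta_K=\langle e,v_K\rangle$. The inverses of $Pg'(v_K)$ and $PG'(x_K)$ are bounded in all three norms.*

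*Proof.* Write $\mathcal H=\mathcal D+\mathcal R$, where
$$\mathcal D(\mathcal B,\theta)=(\mathcal B,\Omega\theta),\qquad\Omega(z)=-\sum_jf_j(z)E(\mathcal L_{jj}\mid Z_j=z).$$
Conditions 1 and 2 show that $\Omega$ is bounded and $\|\mathcal Ru\|_\infty\lesssim\|u\|_1$. Applying $\langle\mathcal Hu,u\rangle\ge c\|u\|_2^2$ to indicators of small sets gives $\Omega\ge c$ almost everywhere.

The operator $\mathcal H_K=\Pi\mathcal H\Pi$ on $\mathcal S_K$ has a bounded inverse in $\|\cdot\|_2$. The operator $\Pi\mathcal D\Pi$ is block diagonal, with uniformly positive definite blocks of fixed size. So $\mathcal H_Ku=y$ implies that
$$\|u\|_\infty\lesssim\|y-\Pi\mathcal Ru\|_\infty\lesssim\|y\|_\infty+\|u\|_2\lesssim\|y\|_\infty .$$
The same argument applies to $\mathcal H$ itself. By symmetry, $\mathcal H_K^{-1}$ is also bounded in $\|\cdot\|_1$.

As in (17), $\|Pg'(v)+\mathcal H_K\|_q\lesssim\|v-v_0\|_\infty$. Since $Pg(v_0)=0$ and $\|\Pi v_0-v_0\|_\infty\lesssim h^s$, we also have $\|Pg(\Pi v_0)\|_\infty\lesssim h^s$. Hence $v\mapsto v+\mathcal H_K^{-1}Pg(v)$ is a contraction of a $\|\cdot\|_\infty$-ball of radius $Ch^s$ about $\Pi v_0$. Let $v_K$ be its fixed point. Then $Pg'(v_K)$ has a bounded inverse in all three norms.

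Put $u_K=-\{Pg'(v_K)\}^{-1}e$. The bound for $u_K-u_0$ follows from condition 4 and the identity
$$Pg'(v_K)\Pi u_0+e=\{Pg'(v_K)+\mathcal H_K\}\Pi u_0+\Pi\mathcal H(u_0-\Pi u_0).$$
Put $\psi_K=\ell'(v_K)[u_K]$ and $\sigma_K=\{E(\psi_K^2)\}^{1/2}$. Then $|\psi_K-\psi|\lesssim Fh^s$, which bounds $\sigma_K-\sigma$. A Taylor expansion gives
$$0=\langle Pg(v_K),\Pi u_0\rangle=-\langle\mathcal H(v_K-v_0),u_0\rangle+O(h^{2s})=-(\beta_K-\beta_0)+O(h^{2s}).$$
Finally, $PG'(x_K)$ is block triangular with bounded blocks. Its diagonal blocks are $Pg'(v_K)$, $Pg'(v_K)$ and $-2\sigma_K$, so its inverse is bounded. ∎

If $\kappa=1$, pairing $Pg(v_K)=0$ with a constant function shows that the function part of $v_K$ has integral 0. Thus in all cases $\psi_K=\langle g(O;v_K),u_K\rangle$ and $E(\psi_K)=0$.

### A.3. The preliminary estimates

**Lemma 3.** *There is an $\alpha\in(0,1)$, depending only on $s$ and $d$, such that the following bounds hold with $\epsilon=n^{-\alpha}$ and with probability $1-O(1/n)$:*
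$$\|\tilde x-x_K\|_\infty\lesssim\epsilon,\qquad\|A\|_q\lesssim1\quad(q=1,2,\infty),\qquad\|\mathrm{Id}+A\,PG'(x_K)\|_2\lesssim\epsilon.\tag{18}$$

*Proof.* Because $F$ has all moments, truncating it at any positive power of $n$ changes the probabilities and expectations below by less than any power of $1/n$.

The finite set in step (a) has logarithmic size $O(n^{d/(8s)})=O(n^{1/2})$, by the entropy bound for Hölder balls (van der Vaart and Wellner, 1996, theorem 2.7.1). Also $|\ell(v)-\ell(v_0)|\lesssim F$. Truncating $F$ at $n^{1/40}$ and using Hoeffding's inequality, we find that $|(\hat P-P)\{\ell(v)-\ell(v_0)\}|\le n^{-1/5}$ on the whole set, with probability $1-O(1/n)$. By condition 3 the maximizer is within $O(n^{-1/16})$ of $v_0$ in $\|\cdot\|_2$. On a Hölder ball, $\|\cdot\|_\infty\lesssim\|\cdot\|_2^{2s'/(2s'+d)}$ with $s'=\min(s,1)$. Hence $\|\tilde v-v_K\|_\infty\lesssim\epsilon$ if $\alpha$ is small enough. We also take $\alpha$ so small that $\rho^{1/4}\lesssim\epsilon$.

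We next use the matrix Bernstein inequality (Tropp, 2012, theorem 1.6). Let $X_i$ be independent centred $k\times k$ matrices of norm at most $R$, such that $\sum E(X_iX_i^T)$ and $\sum E(X_i^TX_i)$ have norm at most $V$. Then
$$\mathrm{pr}\big(\|\textstyle\sum X_i\|\ge t\big)\le2k\exp\{-t^2/(2V+2Rt/3)\}.$$
Truncate $F$ at $\rho^{-1/4}$. By (16), the centred versions of $G'(O_i;x_K)$, of the coordinates of $G(O_i;x_K)$ and of $F\iota_\lambda$ all have $R\lesssim K\rho^{-1/4}$ and $V\lesssim nK$. With $t=N\rho^{1/4}$ the exponent is of order $\rho^{-1/2}$, which is a positive power of $n$. So, with probability $1-O(1/n)$,
$$\max_\lambda\hat P(F\iota_\lambda)\lesssim1,\qquad\|\hat PG(x_K)\|_\infty\lesssim\epsilon,\qquad\|(\hat P-P)G'(x_K)\|_2\lesssim\epsilon.\tag{19}$$

Suppose that $\mathcal A^{-1}$ and $\mathcal E$ are bounded in all three norms and that $\|\mathcal E\|_2\lesssim\epsilon$. Then $(\mathcal A+\mathcal E)^{-1}$ is bounded in all three norms. Indeed, the $k$th term of its Neumann series has norm at most $\min\{C^{k+1},CK^2(C\epsilon)^k\}$, and the sum of these bounds is $O(1)$.

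By (17) and (19), this applies with $\mathcal A=Pg'(v_K)$ and $\mathcal A+\mathcal E=\hat Pg'(\tilde v)$. Therefore
$$\|\tilde u-u_K\|_\infty\lesssim\|\hat Pg'(\tilde v)u_K+e\|_\infty\lesssim\epsilon,$$
and then $|\tilde\tau^2-\sigma_K^2|\lesssim\epsilon$. A second application, with $\mathcal A=PG'(x_K)$ and $\mathcal A+\mathcal E=\hat PG'(\tilde x)$, gives the remaining bounds in (18). ∎

### A.4. Expansion of the estimator

**Lemma 4.** *There are $D$ and $J_0$, depending only on $s$ and $d$, with the following property. For $J\ge J_0$, the $\beta$- and $\tau$-components of*
$$x_K+\frac12\sum_I\frac{x^I}{N(N-1)\cdots(N-|I|+1)}\tag{20}$$
*differ from $\hat\beta$ and $\hat\sigma$ by at most $1/n$, with probability $1-O(1/n)$. The sum is over the sets with $1\le|I|\le D$ that lie within one half of the sample. Each $x^I$ is a fixed degenerate function of $(O_i)_{i\in I}$ whose Euclidean coordinates satisfy (12). The $\beta$-component of $x^{\{i\}}$ is $\psi_K(O_i)$.*

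*Proof.* Condition on the first half, and suppose that (18) holds. Write $x_l=x_l(P)$. By (17) and induction, $\|x_l-x_K\|_\infty\lesssim\epsilon$ for $l\le J$. At such points $\|P(G_J-G)\|_\infty\lesssim\epsilon^{J+1}$, and both $\mathrm{Id}+A\,PG'$ and $\mathrm{Id}+A\,PG_J'$ have $\|\cdot\|_2$-norm $O(\epsilon)$. Hence
$$\|x_l-x_K\|_2\lesssim\epsilon^{l+1}\qquad(l\le J).\tag{21}$$

*Step 1: the Hoeffding decomposition.* Let $x_l^I$ be the mixed derivative of $x_l\{P+\sum_{i\in I}t_i(\delta_{O_i}-P)\}$, taken once in each $t_i$ at $t=0$. Substituting $\delta_{O_i}=P+(\delta_{O_i}-P)$ in step (c) shows that its output is
$$x_J+\sum_{I\ne\emptyset}\frac{x_J^I}{N(N-1)\cdots(N-|I|+1)}.\tag{22}$$
Here $I$ runs over the subsets of the second half, up to a size that depends only on $J$.

Differentiating (7) gives $x_0^I=0$ and
$$x_{l+1}^I=\{\mathrm{Id}+A\,PG_J'(x_l)\}x_l^I+AR_l^I,\tag{23}$$
where
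$$R_l^I=\sum PG_J^{(r)}(x_l)[x_l^{I_1},\dots,x_l^{I_r}]+\sum_{i\in I}\sum(\delta_{O_i}-P)G_J^{(r)}(x_l)[x_l^{I_1},\dots,x_l^{I_r}].$$
The first sum is over partitions of $I$ into $r\ge2$ blocks. The last is over all partitions of $I\setminus\{i\}$, with $r=0$ if that set is empty.

Define $x^I=-\{PG'(x_K)\}^{-1}R^I$ recursively, where $R^I$ is the same expression with $G$, $x_K$ and $x^{I_a}$ in place of $G_J$, $x_l$ and $x_l^{I_a}$. These functions do not depend on the preliminary estimates, and they satisfy
$$x^I=\{\mathrm{Id}+A\,PG'(x_K)\}x^I+AR^I.\tag{24}$$
By induction, $x^I$ and $x_l^I$ are degenerate. By symmetry of $Pg'(v_K)$, the $\beta$-component of $x^{\{i\}}$ is $\langle u_K,g(O_i;v_K)\rangle=\psi_K(O_i)$.

*Step 2: bounds for the kernels.* For a vector function $y$ of $(O_i)_{i\in I}$ and $S\subset I$, let $[y]_S$ be the vector with coordinates $E_{I\setminus S}(|y_\lambda|F_{I\setminus S}^q)$. We claim that $y=x^I$ and $y=x_l^I$ satisfy, for each $q$,
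$$\|[y]_\emptyset\|_\infty\lesssim1,\qquad\|[y]_S\|_1\lesssim K^{|S|-1}F_S\quad(S\ne\emptyset).\tag{25}$$
These bounds imply that $\|[y]_S\|_\infty\lesssim K^{|S|}F_S$ for every $S$.

Property (25) is preserved by operators that are bounded in $\|\cdot\|_1$ and $\|\cdot\|_\infty$, since these two norms are unchanged when the matrix entries are replaced by their absolute values. It is also preserved by adding an argument on which $y$ does not depend.

Now let $y_1,\dots,y_r$ satisfy (25), with disjoint sets of arguments $I_a$. In $PG^{(r)}[y_1,\dots,y_r]$, independence allows us to replace each $|y_a|$ in (16) by $[y_a]_{S\cap I_a}$. If $S=\emptyset$, apply (17) with the supremum norm throughout. Otherwise use $\|\cdot\|_1$ for one factor with $S\cap I_a\ne\emptyset$, and $\|\cdot\|_\infty$ for the others. Either way we obtain (25).

For $G^{(r)}(O_i)[y_1,\dots,y_r]$ with $i\notin S$, argue in the same way with the measure $F^q\,dP$. If $i\in S$, the bound for a single $O$ gives $\|\cdot\|_1\lesssim F(O_i)K^{|S|-1}F_{S\setminus\{i\}}$, as required. The $\kappa$-terms cancel from $\delta_{O_i}-P$, and the derivatives of $G_J$ at $x_l$ also satisfy (16). Induction now proves (25), and (12) follows for the Euclidean coordinates.

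*Step 3: removing the preliminary estimates.* We claim that, for $|I|=j\le J$ and $l\le J$,
$$\|x_l^I-x^I\|_2\lesssim n^{b_j}\epsilon^lF_I,\tag{26}$$
where $b_j$ depends only on $j$. Use induction on $j$.

For $r\le j$, Taylor's theorem and (21) bound the norm of $G_J^{(r)}(O;x_l)-G^{(r)}(O;x_K)$ by $CF(\epsilon^{J+1-r}+\epsilon^{l+1})$ times a power of $K$ that depends only on $r$. Subtract (24) from (23). Use this bound, the induction hypothesis, (25) with $S=I$ and $\epsilon^{-1}\le n$. The result is
$$\|x_{l+1}^I-x^I\|_2\lesssim\epsilon\|x_l^I-x^I\|_2+n^b\epsilon^lF_I,$$
for some $b\ge j$ that depends only on $j$. Induction on $l$ gives (26) with $b_j=b+1$.

Choose $D$ such that $\rho^D\lesssim n^{-3}$. Then choose $J_0\ge D$ such that $n^{b_j}\epsilon^{J_0}\le n^{-2}$ for all $j\le D$. By (25) with $S=I$ and $S=\emptyset$, a Euclidean coordinate of $x_J^I$ has second moment $O(K^{|I|-1})$. By orthogonality, the terms of (22) with $|I|>D$ have mean square $O(\rho^D/n)=O(n^{-4})$ in that coordinate. By (21) and (26), replacing $x_J$ by $x_K$ and the other $x_J^I$ by $x^I$ also has mean-squared error $O(n^{-4})$. Apply Markov's inequality, repeat the argument with the halves interchanged, and average. ∎

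### A.5. Proof of results 1 and 2

Apply lemma 1 to the $\beta$-component of (20), with $\zeta=\psi_K/\sigma_K$. This shows that $n^{1/2}(\hat\beta-\beta_K)/\sigma_K$ is within $O(r_n)$ of the standard normal law in Kolmogorov distance. By lemma 2 and (6), both $n^{1/2}|\beta_K-\beta_0|$ and $|\sigma_K-\sigma|$ are $O(r_n)$. This proves (8).

The event in (9) is
$$n^{1/2}(\hat\beta-\beta_K)-y(\hat\sigma-\sigma_K)\le y\sigma_K-t-n^{1/2}(\beta_K-\beta_0).$$
For $|y|\le\log n$, apply lemma 1 to the combination $\beta-yn^{-1/2}\tau$ of the components of (20). Its linear part has standard deviation $\sigma_K\{1+O(|y|n^{-1/2})\}$, and all constants are uniform in $y$. With $z=y-t/\sigma$, the probability of the event is therefore
$$\Phi\big(\{z+O(r_n)\}[1+O\{(1+|z|)n^{-1/2}\}]\big)+O(r_n)=\Phi(z)+O(r_n).$$
By lemma 4 and Chebyshev's inequality, $\hat\sigma>0$ with probability $1-O(1/n)$. Monotonicity in $y$ then extends the bound to $|y|>\log n$. ∎

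### A.6. Proof of result 3

We perturb $\theta$ by bumps with random signs, as in Birgé and Massart (1995) and Robins *et al.* (2009). We then compare statistics in a two-hypothesis problem with squared error loss. The perturbation moves the mean of the efficient score in proportion to its squared amplitude. What can be recovered from the rest of the data is proportional only to the fourth power of the amplitude.

*Step 1: the hypotheses.* Fix a sign, and put $\bar u=\pm u_0/\sigma_0$, $S=\ell'[\bar u]$, $W=n^{-1/2}\sum_iS(O_i)$ and $v_1=v_0+n^{-1/2}\bar u$. Let $\vartheta\ne0$ be an infinitely differentiable function with integral 0 and compact support in $(0,1)^d$. Let $\vartheta_l$ be its copy, of the same height, on the $l$th cube. For a set $\mathcal C$ of cubes and independent symmetric signs $\xi_l$, put
$$\zeta_\xi=a\sum_{l\in\mathcal C}\xi_l\vartheta_l,\qquad a=\delta h^s,\qquad v_\xi=v_1+(0,\zeta_\xi).$$
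We identify $\zeta_\xi$ with $(0,\zeta_\xi)$. Its $C^s$-norm is $O(\delta)$, so $v_\xi\in\mathcal P_0$ for small $\delta\ge0$ and large $n$. The $\beta$-component of $v_\xi$ is $\beta_0\pm\sigma_0n^{-1/2}$. Constants below do not depend on $\delta$.

Let $\bar p_0$ and $\bar p_1$ be the densities of the sample under $v_0$ and $v_1$. Let $\bar q$ be the average over $\xi$ of its density under $v_\xi$. We claim that
$$\chi^2=\int(\bar q-\bar p_1)^2/\bar p_1\lesssim n^2a^4/K.\tag{27}$$

Let $R_\xi=p_{v_\xi}/p_{v_1}-1$. Taylor's formula with integral remainder and condition 5 give
$$E_{v_1}(R_\xi^2\mid\tilde Z)\lesssim a^2,\qquad E_{v_1}\{(R_\xi+R_{-\xi})^2\}\lesssim a^4.$$
Let $\xi'$ be an independent copy of $\xi$, and put $V(\xi,\xi')=E_{v_1}(R_\xi R_{\xi'})$. Its mean is $E_{v_1}\{(E_\xi R_\xi)^2\}\lesssim a^4$. Changing $\xi_l$ changes $R_\xi$ only when some $Z_j$ lies in cube $l$, so it changes $V$ by $O(a^2/K)$. The bounded differences inequality for exponential moments gives
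$$1+\chi^2=E\{(1+V)^n\}\le E(e^{nV})\le\exp\{C(na^4+n^2a^4/K)\}.$$
Since $K\le n$ and $n^2a^4/K\asymp\delta^4\rho_n\to0$, this proves (27).

*Step 2: a decision problem.* Let $\phi$ be the standard normal density, and put
$$b(y)=\frac{2\phi(y-1)}{\phi(y)+2\phi(y-1)}=H(y-\tfrac12+\log2),\qquad\Psi_0=b^2,\qquad\Psi_1=2(1-b)^2.$$
For a statistic $U$, define $\mathrm{risk}(U)=\int\{\Psi_0(U)\bar p_0+\Psi_1(U)\bar q\}$. With $b_*=2\bar q/(\bar p_0+2\bar q)$, this equals a term that is free of $U$ plus $\int(\bar p_0+2\bar q)\{b(U)-b_*\}^2$.

Let $\Lambda=\log(\bar p_1/\bar p_0)$ and $b_1=2\bar p_1/(\bar p_0+2\bar p_1)=H(\Lambda+\log2)$. Then
$$(\bar p_0+2\bar q)(b_1-b_*)^2=\frac{4\bar p_0^2(\bar q-\bar p_1)^2}{(\bar p_0+2\bar q)(\bar p_0+2\bar p_1)^2}\le\frac{(\bar q-\bar p_1)^2}{2\bar p_1}.$$
Also $|b(W)-b_1|\le|\Lambda-W+\tfrac12|$. The variable $\Lambda-W+\tfrac12$ is an average of $n$ independent terms of the form $(\ell''[\bar u,\bar u]+1)/2+O(M_3n^{-1/2})$. Under $v_0$, and under each $v_\xi$, these terms have bounded variance and mean $O(a+n^{-1/2})$. Therefore every statistic $U$ satisfies
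$$\mathrm{risk}(U)\ge\mathrm{risk}(W)-C(n^2a^4/K+a^2+n^{-1}).\tag{28}$$

*Step 3: the risk of $W$.* Let $\mathcal Z$ be standard normal, and define
$$\mathrm{risk}_*=E\Psi_0(\mathcal Z)+E\Psi_1\{1+\mathcal Z\sigma(v_\xi)/\sigma_0\},$$
where the second expectation includes $\xi$. With expectations under $v_0$, put $\mu_3=E(S^3)$, $\mu_{12}=E(S\,\ell''[\bar u,\bar u])$ and
$$\mathcal M(\zeta)=E\{S(\ell''[\zeta,\zeta]+\ell'[\zeta]^2)\}.$$
We have $E(S)=0$, $E(S^2)=1$ and $E(S\,\ell'[\zeta_\xi])=\pm\langle e,\zeta_\xi\rangle/\sigma_0=0$. Expanding the density and $\mathcal H_v^{-1}$ about $v_0$ gives
$$\begin{aligned}
E_{v_\xi}(W)&=1+\tfrac12n^{-1/2}(\mu_{12}+\mu_3)+\tfrac12n^{1/2}\mathcal M(\zeta_\xi)+\mathrm{lin}+O(n^{1/2}a^3+n^{-1}),\\
\mathrm{var}_{v_\xi}(W)&=1+n^{-1/2}\mu_3+\mathrm{lin}+O(a^2+n^{-1}),\\
\sigma^2(v_\xi)/\sigma_0^2&=1-n^{-1/2}(2\mu_{12}+\mu_3)+\mathrm{lin}+O(a^2+n^{-1}).
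\end{aligned}$$
Each term 'lin' is $O(a)$ and is linear in $\zeta_\xi$, so it averages to 0 over $\xi$. The third central moment of $S$ under $v_\xi$ is $\mu_3+O(a+n^{-1/2})$.

Suppose that $W$ has mean $\mu$ and variance $\tau^2$, and that $S$ has third central moment $\gamma_3$. For $\Psi$ with six bounded derivatives,
$$E\Psi(W)=E\Psi(\mu+\tau\mathcal Z)+\tfrac16n^{-1/2}\gamma_3E\Psi'''(\mu+\tau\mathcal Z)+O(n^{-1}).\tag{29}$$
To see this, replace the summands one at a time by normal variables. Each replacement contributes $n^{-3/2}\gamma_3E\Psi'''(W')/6+O(n^{-2})$, where $W'$ is a hybrid sum. The same replacements show that $E\Psi'''(W')=E\Psi'''(\mu+\tau\mathcal Z)+O(n^{-1/2})$.

The choice of $b$ gives $\Psi_0'(y)\phi(y)=-\Psi_1'(y)\phi(y-1)$. Call this positive function $\omega(y)$. Then $\omega(\tfrac12+y)$ is proportional to $\phi(y)/\cosh^3\{(y+\log2)/2\}$, so
$$\omega_0=\int\omega(y)\,dy>0,\qquad\omega_1=\int(\tfrac12-y)\,\omega(y)\,dy>0.$$
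Integration by parts gives
$$E\Psi_1'(1+\mathcal Z)=-\omega_0,\qquad E\Psi_1''(1+\mathcal Z)=\omega_1+\tfrac12\omega_0,\qquad E\Psi_0'''(\mathcal Z)+E\Psi_1'''(1+\mathcal Z)=-2\omega_1.$$

Apply (29) under $v_0$ and under $v_\xi$, expand to first order in the mean and the variance, and average over $\xi$. The coefficient of $n^{-1/2}$ in $\mathrm{risk}(W)-\mathrm{risk}_*$ is
$$-\tfrac12\omega_0(\mu_{12}+\mu_3)+(\omega_1+\tfrac12\omega_0)(\mu_{12}+\mu_3)-\tfrac13\omega_1\mu_3=\pm\frac{\omega_1\Gamma}{3\sigma_0^3}.$$
The quadratic errors are $O(a^2+na^4+n^{-1})$. Together with (28), this shows that every $U$ satisfies
$$\mathrm{risk}(U)-\mathrm{risk}_*\ \ge\ \pm\frac{\omega_1\Gamma}{3\sigma_0^3n^{1/2}}-\frac{\omega_0}{2}n^{1/2}E_\xi\mathcal M(\zeta_\xi)-C\Big(\frac{n^2a^4}{K}+n^{1/2}a^3+a^2+\frac1n\Big).\tag{30}$$

*Step 4: conclusion.* Suppose that an estimator $T$ has Kolmogorov error at most $d_n$ throughout $\mathcal P_0$, and take $U=\pm n^{1/2}(T-\beta_0)/\sigma_0$. The functions $\Psi_0$ and $\Psi_1$ are monotone, with total variations 1 and 2. Hence the left-hand side of (30) is at most $3d_n$.

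For part (b), take $\delta=0$ and choose the sign of $\Gamma$.

For part (a), condition 2 shows that each term with $j\ne k$ contributes $O(K^{-2})$ to $\mathcal M(\vartheta_l)$. Therefore
$$E_\xi\mathcal M(\zeta_\xi)=\pm\frac{a^2}{\sigma_0}\Big\{\sum_{l\in\mathcal C}\int w\vartheta_l^2+O(K^{-1})\Big\}.$$
Approximating $w$ in $L_1$ by continuous functions shows that the sum of $|\int w\vartheta_l^2|$ over all cubes tends to $\int\vartheta^2\int|w|>0$. We can thus choose the sign and $\mathcal C$ so that $E_\xi\mathcal M(\zeta_\xi)\le-ca^2$. By (6), the right-hand side of (30) is then at least
$$(c\delta^2-C\delta^4)\rho_n-C|\Gamma|n^{-1/2}-o(\rho_n).\tag{31}$$
Fix $\delta>0$ small. If $s<d$ or $\Gamma=0$, expression (31) is at least a positive multiple of $\rho_n$. If $s\ge d$ and $\Gamma\ne0$, part (a) follows from part (b), because $\rho_n\le n^{-1/2}$.

For part (c), keep this sign and this $\delta$. Since $s<d$, we have $\sigma(v_\xi)/\sigma_0-1=O(a+n^{-1/2})=o(\rho_n)$. The function $\Psi_0$ is increasing and $\Psi_1$ is decreasing. The two inequalities in part (c) would therefore imply that $\mathrm{risk}(U)-\mathrm{risk}_*\le3c\rho_n+o(\rho_n)$. For a sufficiently small constant $c$ in part (c), this contradicts (31). ∎
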